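\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mumin}{\mu_\mathrm{min}}
\DeclareMathOperator{\LR}{LR}
\let\leq\leqslant
\let\geq\geqslant

\title{The degrees of freedom of the conditional likelihood-ratio test in instrumental variables regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

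\begin{abstract}
\noindent With $k$ strong instruments and $m$ endogenous variables, the likelihood-ratio statistic is asymptotically $\chi^2(m)$.
We ask whether it is still chi-squared, with a random number of degrees of freedom, when the instruments are weak.
Given the eigenvalues of the concentration matrix, this is so if and only if $k-m$ is even.
The null distribution is then a finite mixture of $\chi^2(m), \chi^2(m+2), \ldots, \chi^2(k)$ with explicit weights.
If $k-m$ is odd, a similar mixture holds up to one random shift.
For every $k$ and $m$, exact asymptotic $p$-values of the conditional likelihood-ratio test thus reduce to one-dimensional integrals, with no simulation and no root finding.
We extend the representation to alternatives and find the largest possible gap between the exact $p$-value and its usual upper bound.
\end{abstract}

\section{Introduction}
In instrumental variables regression with $k$ instruments and $m$ endogenous variables, the statistic of \citet{anderson1949} has $k$ degrees of freedom.
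It is the sum of the likelihood-ratio statistic, which tests the causal parameter, and a statistic that tests the overidentifying restrictions.
If the instruments are strong, the first summand receives $m$ degrees of freedom and the second $k-m$.

This division fails under the weak-instrument asymptotics of \citet{staiger1997}.
The limit of the likelihood-ratio statistic then depends on the strength of the instruments, with $\chi^2(k)$ as an upper bound \citep{wang1998}.
\citet{moreira2003} removes this dependence by conditioning, which gives the conditional likelihood-ratio test.

For $m=1$, \citet{andrews2007} and \citet{hillier2009b} evaluate the conditional distribution function.
For $m>1$, \citet{kleibergen2007} bounds the distribution by replacing all eigenvalues of the concentration matrix with the smallest.
\citet{hillier2009a} studies the exact distribution in the Gaussian model with known covariance.
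He obtains analytic results for $m=2$ and suggests simulation for larger $m$.
\citet{londschien2025} expresses the asymptotic distribution for every $m$ through the smallest root of a random polynomial of degree $m+1$, which he computes by Newton's method.
We know of no closed form for the distribution function when $m \geq 3$ and the eigenvalues differ.

We ask whether the degrees of freedom are still divided between the two summands under weak instruments, only at random.
If $k-m$ is even, we show that the likelihood-ratio statistic receives a random number $K$ of the $(k-m)/2$ pairs of overidentifying degrees of freedom.
Given $K$, its limit is exactly $\chi^2(m+2K)$, with no scale factor, and is independent of the overidentification statistic.
The eigenvalues enter only through the distribution of $K$, which we compute.
If $k-m$ is odd, no such representation exists, but one holds after subtracting a random shift with an explicit density.
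Thus the distribution has a closed form for every $m$, although the root that defines it does not.

We also treat alternatives, determine how conservative the bound of \citet{kleibergen2007} can be, and give a recursion for the mixture weights.

\section{Main result}

We work in the setting of \citet{londschien2025}.
\begin{model}
\label{model}
We observe $y = X\beta_0 + \varepsilon \in \BR^n$, $X = Z\Pi + V_X \in \BR^{n \times m}$, and $Z \in \BR^{n \times k}$.
The instruments are weak, that is, $\Pi = \Pi_0/\sqrt{n}$ for a fixed matrix $\Pi_0$.
There are $d := k-m \geq 1$ overidentifying restrictions.
\end{model}
\begin{assumption}
\label{ass}
For some positive definite $\Omega$ and $Q$, we have $\frac1n (\varepsilon \ \ V_X)^T(\varepsilon \ \ V_X) \to \Omega$ and $\frac1n Z^TZ \to Q$ in probability.
The matrix $(Z^TZ)^{-1/2}Z^T(\varepsilon \ \ V_X)$ converges in distribution to a matrix with independent $\CN(0,\Omega)$ rows.
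\end{assumption}

Write $P_Z := Z(Z^TZ)^{-1}Z^T$, $M_Z := \Id_n - P_Z$, and $e_\beta := y - X\beta$, and let
$$
\LR(\beta) := (n-k)\left( \frac{e_\beta^T P_Z e_\beta}{e_\beta^T M_Z e_\beta} - \inf_b \frac{e_b^T P_Z e_b}{e_b^T M_Z e_b} \right),
\qquad
\tilde X := X - e_\beta \frac{e_\beta^T M_Z X}{e_\beta^T M_Z e_\beta}.
$$
The test conditions on the eigenvalues $0 < \lambda_1 \leq \ldots \leq \lambda_m$ of the concentration matrix $(n-k)[\tilde X^T M_Z \tilde X]^{-1}\tilde X^T P_Z \tilde X$.
By Theorem 1 of \citet{londschien2025}, the limit distribution of $\LR(\beta_0)$ given these eigenvalues is that of
\begin{equation}
\label{eq:L}
L := \sum_{i=0}^m q_i - \mumin .
\end{equation}
Here $q_0 \sim \chi^2(d)$ and $q_1, \ldots, q_m \sim \chi^2(1)$ are independent, and $\mumin$, the limit of the overidentification statistic, is the smallest root of
$$
p(\mu) := \Big(\mu - \sum_{i=0}^m q_i\Big)\prod_{i=1}^m(\mu - \lambda_i) - \sum_{i=1}^m \lambda_i q_i \prod_{j \geq 1,\, j \neq i}(\mu - \lambda_j).
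$$
Lemma~\ref{lem:limit} in the appendix states this convergence precisely.
Unless we say otherwise, the $\lambda_i$ are fixed. They need not be distinct.

Let $f_r$, $F_r$, and $\bar F_r := 1 - F_r$ be the density, distribution function, and tail of $\chi^2(r)$, where $\chi^2(0)$ is the point mass at zero.
For $z < \lambda_1$, let $\Theta(z) := \prod_{i=1}^m (1 - z/\lambda_i)^{-1/2}$.
Define the constants
\begin{equation}
\label{eq:A}
A_0 := \int_0^{\lambda_1} \frac{f_d(t)}{\Theta(t)}\,dt,
\qquad
A_i := \int_0^{\lambda_1} \frac{f_d(t)}{(\lambda_i - t)\,\Theta(t)}\,dt \quad (i = 1, \ldots, m),
\end{equation}
and let $\Xi(z) := \Theta(z)\sum_{i=1}^m A_i/(1 - z/\lambda_i)$.

\begin{theorem}
\label{thm:main}
Let $h := \lceil d/2 \rceil - 1$. For $v \geq 0$ and $j = 0, \ldots, h+1$, define the positive numbers
$$
w_j(v) := 2^j \binom{h}{j} A_0\, \Theta^{(j)}(-v) + 2^{j-1}\binom{h}{j-1}\,\Xi^{(j-1)}(-v),
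$$
where the second term is absent for $j=0$.
\begin{itemize}
\item[(a)] If $k-m$ is even, the $w_j(0)$ sum to one and
$$
\BP[L \leq x] = \sum_{j=0}^{(k-m)/2} w_j(0)\, F_{m+2j}(x).
$$
\item[(b)] If $k-m$ is odd, then $f_1(v)w_j(v)$ is the joint density of a pair $(W,K)$ with values in $(0,\infty)\times\{0,\ldots,h+1\}$, and
$$
\BP[L \leq x] = \int_0^x f_1(v) \sum_{j=0}^{(k-m+1)/2} w_j(v)\, F_{m-1+2j}(x-v)\,dv .
$$
That is, $L$ is distributed as $W$ plus a variable that is $\chi^2(m-1+2K)$ given $(W,K)$.
\item[(c)] If $k-m$ is odd, the distribution of $L$ is not a mixture, finite or infinite, of $\chi^2(0), \chi^2(1), \chi^2(2), \ldots$
\end{itemize}
\end{theorem}

\noindent All proofs are in Appendix~\ref{app}.
The main step is to write $L$ as the squared length of a vector whose joint density with $\mumin$ is a sum of $m+1$ products (Lemma~\ref{lem:density}).
The closest result in random matrix theory is the joint density of all roots of $p$, the Laguerre form of the Dixon--Anderson density \citep{forrester2005}.
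We do not use it, and so avoid integrating over the $m$ larger roots.
For $m=1$, part (a) can also be found by expanding the known one-dimensional integral for the distribution function.

The mixture index in part (a) can be constructed together with $L$, as the outcome of a race between Poisson processes.

\begin{theorem}
\label{thm:race}
Let $d$ be even.
Given $q_1, \ldots, q_m$, let $\CP_0, \ldots, \CP_m$ be independent Poisson processes, where $\CP_0$ has mean function $t/2$ on $[0,\infty)$ and, for $i \geq 1$, $\CP_i$ has mean function $q_i t/(2(\lambda_i - t))$ on $[0,\lambda_i)$.
Stop when the processes have produced $d/2$ points in total, and let $K$ be the number of these points that do not belong to $\CP_0$.

One can define $q_0 \sim \chi^2(d)$, independent of $q_1, \ldots, q_m$, such that $\mumin$ is the stopping time and
$$
L \mid (K, \mumin) \ \sim\ \chi^2(m+2K).
$$
If $\Theta_j$ is the Taylor polynomial of $\Theta$ of degree $j$ at zero, then for $0 \leq j < d/2$,
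\begin{equation}
\label{eq:cum}
w_0(0) + \ldots + w_j(0) = \BP[K \leq j] = \int_0^{\lambda_1} f_{d-2j}(t)\,\frac{\Theta_j(t)}{\Theta(t)}\,dt .
\end{equation}
\end{theorem}

\noindent Each point carries two degrees of freedom.
If $\lambda_1$ is large, $\CP_0$ is likely to produce all the points and $L$ is close to $\chi^2(m)$.
If $\lambda_1$ is small, $\CP_1$ is likely to explode before $\CP_0$ produces any, and $L$ is close to $\chi^2(k)$.

The components of the mixture do not depend on the eigenvalues.
The representation therefore carries over to the unconditional distribution.

\begin{corollary}
\label{cor:unconditional}
Assume Model~\ref{model} and Assumption~\ref{ass} with $k-m$ even.
For every $\Pi_0$,
$$
\BP[\LR(\beta_0) \leq x] \to \sum_{j=0}^{(k-m)/2} \bar w_j\, F_{m+2j}(x) \quad \text{as } n \to \infty,
$$
where $\bar w_j$ is the mean of $w_j(0)$ under the limit distribution of the eigenvalues.
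\end{corollary}

It also carries over to alternatives.
For $\beta \neq \beta_0$, the conditional limit of $\LR(\beta)$ is again \eqref{eq:L}, but with noncentral $q_i$ (Lemma~\ref{lem:limit}).

\begin{corollary}
\label{cor:power}
Let $q_0, \ldots, q_m$ have noncentralities $\delta_0, \ldots, \delta_m$, and let $N_i \sim \mathrm{Poisson}(\delta_i/2)$ be independent.
The distribution function of $L$ is the mean, over $N_0, \ldots, N_m$, of that in Theorem~\ref{thm:main} with $d$ replaced by $d+2N_0$ and with each $\lambda_i$ listed $1+2N_i$ times.
In particular, if $k-m$ is even, $L$ is a mixture of the central distributions $\chi^2(m+2j)$, $j \geq 0$, under every alternative.
\end{corollary}

Finally, we compare the exact distribution with the bound of \citet{kleibergen2007}.
\citet{londschien2025} shows numerically that they differ when the eigenvalues do.
In the worst case, using the bound amounts to referring a $\chi^2(1)$ variable to $\chi^2(m)$ tables.

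\begin{theorem}
\label{thm:gap}
For $x>0$, let $\pi(x) := \BP[L > x]$ be the exact $p$-value and let $\bar\pi(x)$ be its value when all eigenvalues are replaced by $\lambda_1$. Then
$$
\bar F_1\big(\bar F_m^{-1}(\bar\pi(x))\big) \leq \pi(x) \leq \bar\pi(x).
$$
The lower bound is sharp: for every $m$ and $\alpha \in (0,1)$, the infimum of $\pi(x)$ over all $k$, $\lambda_1, \ldots, \lambda_m$, and $x$ with $\bar\pi(x) = \alpha$ equals $\bar F_1(\bar F_m^{-1}(\alpha))$.
\end{theorem}

\noindent The upper bound is Kleibergen's. The lower bound is the new part.

\section{Computation}
The $m+1$ integrals \eqref{eq:A} do not depend on $x$.
After the substitution $t = \lambda_1 \sin^2\phi$, their integrands are smooth on $[0,\pi/2]$, so standard quadrature applies.

The derivatives in $w_j(v)$ follow from a recursion.
Let $\gamma_j$ and $\gamma_{i,j}$ be the $j$-th Taylor coefficients at $z=-v$ of $\Theta(z)$ and of $\Theta(z)/(\lambda_i - z)$.
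Start from $\gamma_0 = \Theta(-v)$ and $\gamma_{i,-1} = 0$.
As $2\Theta'(z) = \sum_{i} \Theta(z)/(\lambda_i - z)$, comparing coefficients gives
$$
\gamma_{i,j} = \frac{\gamma_j + \gamma_{i,j-1}}{\lambda_i + v},
\qquad
\gamma_{j+1} = \frac{1}{2(j+1)}\sum_{i=1}^m \gamma_{i,j}.
$$
Then $\Theta^{(j)}(-v) = j!\,\gamma_j$ and $\Xi^{(j)}(-v) = j!\sum_{i=1}^m \lambda_i A_i \gamma_{i,j}$.
This yields all weights in $O(md)$ operations.
No term is negative, so there is no cancellation.

If $k-m$ is even, we run the recursion once, at $v=0$.
The $p$-value at any $x$ is then $\sum_j w_j(0)\bar F_{m+2j}(x)$.
If $k-m$ is odd, each $p$-value needs one further one-dimensional integral.

\section{Numerical analysis}
The values in this section are evaluated from the formulas above.

\subsection*{The critical value function}
For $k = m+2$, Theorem~\ref{thm:main} reads
$$
\BP[L > x] = A_0 \bar F_m(x) + (1-A_0)\bar F_{m+2}(x),
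\qquad
A_0 = \frac12\int_0^{\lambda_1} e^{-t/2}\prod_{i=1}^m \sqrt{1 - t/\lambda_i}\;dt .
$$
The $m$ eigenvalues thus enter the test through a single number.
For $m=2$, the $p$-value is $e^{-x/2}(1 + (1-A_0)x/2)$.
Table~\ref{tab} gives examples.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\toprule
$(\lambda_1,\lambda_2)$ & weight of $\chi^2(2)$ & weight of $\chi^2(4)$ & critical value & size using the bound \\
\midrule
$(5,5)$ & 0.633 & 0.367 & 7.76 & 0.050 \\
$(5,50)$ & 0.734 & 0.266 & 7.36 & 0.042 \\
$(10,10)$ & 0.801 & 0.199 & 7.05 & 0.050 \\
$(10,100)$ & 0.877 & 0.123 & 6.68 & 0.042 \\
\bottomrule
\end{tabular}
\caption{\label{tab} Mixture weights and exact critical values at level $0.05$ for $m=2$ and $k=4$. The last column is the conditional null rejection probability at the critical value of \citet{kleibergen2007}.}
\end{table}

\subsection*{Size}
By Theorem~\ref{thm:gap}, the test that uses Kleibergen's critical values at level $0.05$ has conditional size at least $\bar F_1(\bar F_m^{-1}(0.05))$, whatever $k$ and the eigenvalues are.
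This is about $0.0144$, $0.0052$, and $0.0021$ for $m = 2, 3, 4$.
These values are approached with many instruments and one eigenvalue much smaller than the others.

Corollary~\ref{cor:unconditional} gives the size of the classical test that uses $\chi^2(m)$ critical values.
For $m=1$ and $k=3$, we have $w_1(0) = A_1 = \frac12\int_0^1 a^{-1/2}e^{-\lambda_1(1-a)/2}\,da$.
In the limit, $\lambda_1$ is $\chi^2(3)$ with some noncentrality $\kappa$.
Inserting its Laplace transform and substituting $b^2 = a/(2-a)$ gives
$$
\bar w_1 = \frac12\int_0^1 e^{-\kappa(1-b^2)/4}\,db .
$$
With three irrelevant instruments, $\kappa=0$ and the limit of $\LR(\beta_0)$ is an equal mixture of $\chi^2(1)$ and $\chi^2(3)$.
The classical test at level $0.05$ then has size about $0.16$.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{anderson1949}
Anderson, T. W. and H. Rubin (1949).
Estimation of the parameters of a single equation in a complete system of stochastic equations.
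\emph{The Annals of Mathematical Statistics} 20(1), 46--63.

\bibitem[Andrews et~al.(2007)]{andrews2007}
Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2007).
Performance of conditional Wald tests in IV regression with weak instruments.
\emph{Journal of Econometrics} 139(1), 116--132.

\bibitem[Forrester and Rains(2005)]{forrester2005}
Forrester, P. J. and E. M. Rains (2005).
Interpretations of some parameter dependent generalizations of classical matrix ensembles.
\emph{Probability Theory and Related Fields} 131(1), 1--61.

\bibitem[Hillier(2009a)]{hillier2009a}
Hillier, G. (2009a).
On the conditional likelihood ratio test for several parameters in IV regression.
\emph{Econometric Theory} 25(2), 305--335.

\bibitem[Hillier(2009b)]{hillier2009b}
Hillier, G. (2009b).
Exact properties of the conditional likelihood ratio test in an IV regression model.
\emph{Econometric Theory} 25(4), 915--957.

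\bibitem[Kleibergen(2007)]{kleibergen2007}
Kleibergen, F. (2007).
Generalizing weak instrument robust IV statistics towards multiple parameters, unrestricted covariance matrices and identification statistics.
\emph{Journal of Econometrics} 139(1), 181--216.

\bibitem[Londschien(2025)]{londschien2025}
Londschien, M. (2025).
The exact distribution of the conditional likelihood-ratio test in instrumental variables regression.
arXiv:2509.04144.

\bibitem[Moreira(2003)]{moreira2003}
Moreira, M. J. (2003).
A conditional likelihood ratio test for structural models.
\emph{Econometrica} 71(4), 1027--1048.

\bibitem[Staiger and Stock(1997)]{staiger1997}
Staiger, D. and J. H. Stock (1997).
Instrumental variables regression with weak instruments.
\emph{Econometrica} 65(3), 557--586.

\bibitem[Wang and Zivot(1998)]{wang1998}
Wang, J. and E. Zivot (1998).
Inference on structural parameters in instrumental variables regression with weak instruments.
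\emph{Econometrica} 66(6), 1389--1404.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

The first lemma is the reduction of \citet{londschien2025}, written for an arbitrary $\beta$.

\begin{lemma}
\label{lem:limit}
Assume Model~\ref{model} and Assumption~\ref{ass} and fix $\beta$.
There is a $k\times(1+m)$ matrix $(S \ \ T)$ with independent Gaussian entries of variance one, and with $\BE S = 0$ if $\beta = \beta_0$, such that the following holds.
Let $\lambda_1 \leq \ldots \leq \lambda_m$ be the squared singular values of $T$, with left singular vectors $U_i$.
Put $q_i := (U_i^TS)^2$ and $q_0 := \|S\|^2 - \sum_{i \geq 1} q_i$.
Then $\LR(\beta)$ and the eigenvalues of the concentration matrix converge jointly in distribution to $(L, \lambda_1, \ldots, \lambda_m)$.
Given $T$, the $q_i$ are independent chi-squared variables with $d, 1, \ldots, 1$ degrees of freedom and noncentralities $\delta_i = (U_i^T\BE S)^2$ for $i \geq 1$ and $\delta_0 = \|\BE S\|^2 - \sum_{i\geq1}\delta_i$.
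\end{lemma}
\begin{proof}
Let $\eta := \varepsilon + V_X(\beta_0 - \beta)$, so that $e_\beta = Z\Pi(\beta_0-\beta) + \eta$.
The matrix $(\eta \ \ V_X)$ is an invertible linear transform of $(\varepsilon \ \ V_X)$.
It therefore satisfies Assumption~\ref{ass} with some positive definite $\Omega_\beta$.
Hence $\hat\Omega := (e_\beta \ \ X)^TM_Z(e_\beta \ \ X)/(n-k) \to \Omega_\beta$ in probability.
Also, $(Z^TZ)^{-1/2}Z^T(e_\beta \ \ X)$ converges in distribution to a Gaussian matrix with mean $Q^{1/2}\Pi_0(\beta_0 - \beta \ \ \Id_m)$ and independent rows of covariance $\Omega_\beta$.

Define $C$ by
$$
(e_\beta \ \ X)\,C = \sqrt{n-k}\,\Big( e_\beta\,(e_\beta^TM_Ze_\beta)^{-1/2} \quad \tilde X(\tilde X^TM_Z\tilde X)^{-1/2} \Big).
$$
It is a continuous function of $\hat\Omega$, and $C^T\hat\Omega C = \Id_{m+1}$ because $e_\beta^TM_Z\tilde X = 0$.
By Slutsky's lemma, $(S_n \ \ T_n) := (Z^TZ)^{-1/2}Z^T(e_\beta \ \ X)\,C$ converges to a matrix $(S \ \ T)$ as in the statement.
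The concentration matrix is similar to $T_n^TT_n$.
The infimum in $\LR(\beta)$ is that of a Rayleigh quotient, so
$$
\LR(\beta) = \|S_n\|^2 - \lambda_\mathrm{min}\big((S_n \ \ T_n)^T(S_n \ \ T_n)\big).
$$
The matrix $(S \ \ T)^T(S \ \ T)$ is similar to the arrowhead matrix with diagonal $\|S\|^2, \lambda_1, \ldots, \lambda_m$ and off-diagonal entries $\sqrt{\lambda_i}\,U_i^TS$, whose characteristic polynomial is $p$.
The continuous mapping theorem gives the convergence.
The last claim holds as $S$ is independent of $T$, which has rank $m$ almost surely, and the $U_i$ are orthonormal.
\end{proof}

For the remaining proofs, let
$$
\tau(t) := t + \sum_{i=1}^m \frac{q_i\,t}{\lambda_i - t}, \qquad \text{so that} \qquad \frac{p(t)}{\prod_{i=1}^m(t - \lambda_i)} = \tau(t) - q_0 .
$$
Almost surely, $\tau$ is strictly increasing on $(-\infty,\lambda_1)$ and maps $(0,\lambda_1)$ onto $(0,\infty)$.
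Thus $\mumin$ is the unique solution of $\tau(t) = q_0$ in $(0,\lambda_1)$.
Inserting $q_0 = \tau(\mumin)$ into \eqref{eq:L} gives
\begin{equation}
\label{eq:sum}
L = \sum_{i=1}^m \frac{q_i}{1 - \mumin/\lambda_i}.
\end{equation}

\begin{lemma}
\label{lem:density}
Write $q_i = s_i^2$ for $i \geq 1$, where $s \sim \CN(0,\Id_m)$ has density $\varphi$ and is independent of $q_0$.
Let $\zeta_i := s_i(1 - \mumin/\lambda_i)^{-1/2}$, so that $L = \|\zeta\|^2$.
The density of $(\zeta,\mumin)$ at $(z,t) \in \BR^m\times(0,\lambda_1)$ is
$$
\varphi(z)\Big(1 + \sum_{i=1}^m \frac{z_i^2}{\lambda_i}\Big)^{d/2-1} \cdot \frac{f_d(t)}{\Theta(t)} \cdot \Big(1 + \sum_{i=1}^m \frac{z_i^2}{\lambda_i - t}\Big).
$$
\end{lemma}
\begin{proof}
As $q_0 = \tau(\mumin)$, the density of $(s,\mumin)$ is $\varphi(s)f_d(\tau(t))\tau'(t)$.
For fixed $t$, substitute $s_i = z_i\sqrt{1 - t/\lambda_i}$, which has Jacobian $1/\Theta(t)$.
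With $g := \sum_i z_i^2/\lambda_i$,
$$
\tau(t) = t(1+g), \qquad \tau'(t) = 1 + \sum_{i=1}^m \frac{\lambda_i s_i^2}{(\lambda_i-t)^2} = 1 + \sum_{i=1}^m\frac{z_i^2}{\lambda_i - t}.
$$
Moreover, $\varphi(s) = \varphi(z)e^{tg/2}$ and $f_d(t(1+g)) = f_d(t)(1+g)^{d/2-1}e^{-tg/2}$.
The two exponentials cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $A_i$ are finite, since $1/((\lambda_i - t)\Theta(t)) \leq (\lambda_1(\lambda_1 - t))^{-1/2}$ on $(0,\lambda_1)$.
Integrating over $t$ in Lemma~\ref{lem:density} shows that $\zeta$ has density
$$
\varphi(z)\Big(1 + \sum_{i=1}^m z_i^2/\lambda_i\Big)^{d/2-1}\Big(A_0 + \sum_{i=1}^m A_iz_i^2\Big).
$$
Let $\xi \sim \CN(0,\Id_m)$, $G := \sum_{i=1}^m \xi_i^2/\lambda_i$, and $H := \sum_{i=1}^m A_i\xi_i^2$.
For $\sigma \geq 0$, put $u := 1/(1+2\sigma)$, so that $\chi^2(r)$ has Laplace transform $u^{r/2}$.
The substitution $z = \sqrt{u}\,\xi$ gives
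\begin{equation}
\label{eq:laplace}
\BE e^{-\sigma L} = u^{m/2}\psi(u), \qquad \psi(u) := \BE\big[(1+uG)^{d/2-1}(A_0 + uH)\big].
\end{equation}
For $a<\lambda_1$, we have $\BE e^{aG/2} = \Theta(a)$ and $\BE[He^{aG/2}] = \Xi(a)$.
Differentiating $j$ times yields $\BE[G^je^{-vG/2}] = 2^j\Theta^{(j)}(-v)$ and $\BE[G^jHe^{-vG/2}] = 2^j\Xi^{(j)}(-v)$.
Thus the $w_j(v)$ are positive and, by the binomial theorem,
\begin{equation}
\label{eq:gen}
\BE\big[(1+uG)^h(A_0+uH)e^{-vG/2}\big] = \sum_{j=0}^{h+1} w_j(v)\,u^j .
\end{equation}

(a) Here $d/2-1 = h$.
By \eqref{eq:laplace} and \eqref{eq:gen} with $v=0$, we have $\BE e^{-\sigma L} = \sum_j w_j(0)u^{(m+2j)/2}$.
Setting $\sigma=0$ shows that the weights sum to one.
The claim follows as Laplace transforms determine distributions.

(b) Here $d/2-1 = h - 1/2$.
Insert
$$
(1+uG)^{-1/2} = u^{-1/2}(1+2\sigma+G)^{-1/2} = u^{-1/2}\int_0^\infty f_1(v)\,e^{-\sigma v}e^{-vG/2}\,dv
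$$
into \eqref{eq:laplace}.
Tonelli's theorem and \eqref{eq:gen} give
$$
\BE e^{-\sigma L} = \sum_{j=0}^{h+1}\int_0^\infty f_1(v)\,w_j(v)\; e^{-\sigma v}\,u^{(m-1+2j)/2}\,dv .
$$
Setting $\sigma=0$ shows that $f_1(v)w_j(v)$ is a probability density.
The factor $e^{-\sigma v}u^{(m-1+2j)/2}$ is the Laplace transform of $v + \chi^2(m-1+2j)$, which proves the claim.

(c) Suppose that $L$ is a mixture of the $\chi^2(r)$ with weights $c_r \geq 0$.
Then $u^{m/2}\psi(u) = \sum_r c_ru^{r/2}$ on $(0,1]$.
By dominated convergence, $\psi$ is infinitely differentiable on $[0,1]$.
Comparing expansions in powers of $\sqrt u$ as $u \searrow 0$ gives, for $j \geq 1$,
\begin{align*}
c_{m+2j} = \frac{\psi^{(j)}(0)}{j!} &= \binom{d/2-1}{j}A_0\,\BE[G^j] + \binom{d/2-1}{j-1}\BE[G^{j-1}H] \\
&= \binom{d/2-1}{j-1}\,\BE\Big[G^{j-1}\Big(H - A_0G + \frac{d}{2j}A_0G\Big)\Big].
\end{align*}
As $A_i \geq A_0/\lambda_i$, we have $H \geq A_0G$, so the last expectation is positive.
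For $j-1 = (d+1)/2$, the binomial coefficient has exactly one negative factor, namely $-1/2$, and no zero factor.
Then $c_{m+2j}<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Let $\nu := d/2$ and $q := (q_1,\ldots,q_m)$.
Given $q$, the superposition of the processes on $[0,\lambda_1)$ is Poisson with mean function $\tau(t)/2$, which diverges at $\lambda_1$.
Let $t_1<t_2<\ldots$ be its points.
Then the $\tau(t_l)$ form a Poisson process of rate $1/2$ on $[0,\infty)$, whatever the value of $q$.
Hence $q_0 := \tau(t_\nu)$ is $\chi^2(d)$ and independent of $q$, and $\mumin = t_\nu$.

Let $i_l \in \{0,\ldots,m\}$ be the index of the process that produced $t_l$, and let $n_i := \#\{l \leq \nu : i_l = i\}$.
The intensities are $\rho_0(t) = 1/2$ and $\rho_i(t) = q_i\lambda_i/(2(\lambda_i-t)^2)$.
Given $q$, the history $(t_l,i_l)_{l\leq\nu}$ has density $e^{-\tau(t_\nu)/2}\prod_{l\leq\nu}\rho_{i_l}(t_l)$.
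By Bayes' formula, the density of $q$ given the history is proportional to
$$
\prod_{i=1}^m q_i^{-1/2}e^{-q_i/2}\cdot q_i^{n_i}\exp\Big(-\frac{q_i\,t_\nu}{2(\lambda_i - t_\nu)}\Big)
= \prod_{i=1}^m q_i^{n_i-1/2}\exp\Big(-\frac{q_i}{2(1 - t_\nu/\lambda_i)}\Big).
$$
This is the usual conjugacy of the gamma and Poisson distributions.
Given the history, the $m$ summands in \eqref{eq:sum} are therefore independent and $\chi^2(1+2n_i)$.
Their sum is $\chi^2(m+2K)$, as $K = n_1+\ldots+n_m$.
Since $(K,\mumin)$ is a function of the history, the first claim follows.
Comparing Laplace transforms with Theorem~\ref{thm:main}(a) gives $\BP[K=j] = w_j(0)$.

For $j<\nu$, we have $K\leq j$ if and only if at most $j$ points of $\CP_1,\ldots,\CP_m$ precede the $(\nu-j)$-th point of $\CP_0$.
That point has density $f_{d-2j}$ and is independent of $\CP_1,\ldots,\CP_m$.
Let $B(t)$ count the points of $\CP_1,\ldots,\CP_m$ before time $t$.
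It is infinite for $t\geq\lambda_1$.
For $t<\lambda_1$ and $z\in[0,1]$,
$$
\BE z^{B(t)} = \prod_{i=1}^m \BE\exp\Big(-\frac{(1-z)\,q_i\,t}{2(\lambda_i-t)}\Big) = \prod_{i=1}^m\Big(\frac{\lambda_i - t}{\lambda_i - zt}\Big)^{1/2} = \frac{\Theta(zt)}{\Theta(t)}.
$$
Thus $\BP[B(t)\leq j] = \Theta_j(t)/\Theta(t)$, which proves \eqref{eq:cum}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unconditional}]
Apply Theorem~\ref{thm:main}(a) conditionally on the matrix $T$ of Lemma~\ref{lem:limit} and take expectations.
The resulting distribution function is continuous, so the convergence holds at every $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
A noncentral chi-squared distribution is a Poisson mixture of central ones.
Given the $N_i$, we may thus take $q_0\sim\chi^2(d+2N_0)$ and write each $q_i$, $i \geq 1$, as a sum of $1+2N_i$ independent $\chi^2(1)$ variables.
Treat each of these as a separate variable with eigenvalue $\lambda_i$.
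This changes neither $\tau$ nor $\sum_{i=0}^m q_i$, so it does not change $L$.
Theorem~\ref{thm:main} now applies with $m+2\sum_{i\geq1}N_i$ eigenvalues, and $d+2N_0$ has the same parity as $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
As in \citet{andrews2007} for $m=1$, we separate the total $R := \sum_{i=0}^m q_i$ from the proportions $q_i/R$.
We have $L\leq x$ if and only if $\mumin\geq R-x$.
This holds if $R\leq x$ and fails if $R\geq\lambda_1+x$.
In between, it is equivalent to $\tau(R-x)\leq q_0$.
Write the first term of $\tau(R-x)$ as $(R-x)\sum_{i=0}^m q_i/R$, collect the terms in $q_0$, and multiply by $R/x$.
The condition becomes
$$
\sum_{i=1}^m b_i(R)\,q_i\leq q_0, \qquad b_i(r) := \frac{r-x}{x}\cdot\frac{\lambda_i+x}{\lambda_i+x-r}.
$$
This covers all three cases if we set $b_i(r):=0$ for $r\leq x$ and $b_i(r):=\infty$ for $r\geq\lambda_i+x$.
For fixed $r$, the inequality $\sum_i b_i(r)q_i \leq q_0$ depends only on the proportions, which are independent of $R$.
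Hence, with $R'\sim\chi^2(k)$ independent of $q_0,\ldots,q_m$,
$$
1-\pi(x) = \BP\Big[\sum_{i=1}^m b_i(R')\,q_i\leq q_0\Big].
$$
Let $D := q_0/b_1(R')\in[0,\infty]$, which is independent of $q_1, \ldots, q_m$.
Replacing all eigenvalues by $\lambda_1$ gives $1-\bar\pi(x) = \BE F_m(D)$.
As $0\leq b_i\leq b_1$,
$$
\BE F_m(D)\leq 1-\pi(x)\leq\BE F_1(D).
$$
The ratio $f_1/f_m$ is nonincreasing, so $F_1\circ F_m^{-1}$ is concave on $[0,1]$.
Jensen's inequality gives $\BE F_1(D)\leq F_1(F_m^{-1}(\BE F_m(D)))$.
This proves both bounds.

For sharpness, fix $\epsilon\in(0,1)$.
Take $\lambda_1 = d/(1-\epsilon)$ and $\lambda_2=\ldots=\lambda_m=d^2$, and let $d\to\infty$.
We have $q_0/d\to1$ and $\tau(ad)/d\to a$ in probability for each $a\in(0,1/(1-\epsilon))$.
As $\tau$ is increasing, $\mumin/d\to1$ in probability.
By \eqref{eq:sum}, $\epsilon L$ converges in distribution to $q_1+\epsilon(q_2+\ldots+q_m)$.
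If all eigenvalues are replaced by $\lambda_1$, the same argument gives the limit $\chi^2(m)$.
Choose $x_d$ with $\bar\pi(x_d)=\alpha$, which is possible as $L$ has a density by Lemma~\ref{lem:density}.
Then $\epsilon x_d\to\bar F_m^{-1}(\alpha)$ and
$$
\pi(x_d)\to\BP\big[q_1+\epsilon(q_2+\ldots+q_m)>\bar F_m^{-1}(\alpha)\big].
$$
As $\epsilon\to0$, the right-hand side tends to $\bar F_1(\bar F_m^{-1}(\alpha))$.
\end{proof}

\end{document}
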